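# Reputational Learning and Network Welfare: A Proof by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and van der Schaar study networks in which myopic agents learn about their neighbors from Brownian benefits and drop any neighbor whose reputation falls to the cost of a link. Qualities are independent and normal, with prior means above that cost. Their central theorem expresses the *ex ante* welfare of an arbitrary initial network through independent hitting times. We give a short proof of this theorem in its full generality. One reflection of an agent's reputation path gives the law of its hitting time and cancels the expected net benefit it supplies on the event that it is ostracized. The same argument yields brief proofs of four further theorems of theirs. The law of the limiting network does not depend on signal precisions. Learning hurts every agent that has a link. With two groups of agents, a core-periphery network is optimal once the higher initial reputation is large enough. In any nonempty network, a large enough linking subsidy makes learning beneficial.

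## I. Introduction

Relationships produce information as well as payoffs. A bank with many counterparties is watched in many transactions at once, so bad news about it accumulates quickly. When it is shut out of the market, its former partners trade less, and news about them slows down. The value of a network therefore depends on exit times that are tied both to each other and to the unknown qualities of the agents.

Zhang and van der Schaar (2016), henceforth ZS, showed that this value can still be computed when qualities are normal, benefits are Brownian and agents are myopic. Their welfare formula, Theorem 2 of that paper, underlies their analysis of network design, and we take it as their main theorem. Their derivation has five steps:

1. Quote the boundary crossing formula for a Brownian motion with given drift.
2. Take its long run limit in three cases and integrate over the prior, to get the survival probability.
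3. Differentiate it and integrate over the prior, to get the hitting time density.
4. Find an agent's expected quality given ostracism and given survival, and from these the *ex post* welfare.
5. Rescale the hitting times to account for the network.

This paper keeps the last step and replaces the first four by a symmetry. On a suitable time scale, a reputation is a driftless Brownian motion whose endpoint is the true quality $q$. Reflect the path after it first reaches the link cost $c$. The hitting time $\theta$ stays the same, and $q-c$ changes sign whenever $\theta$ is finite. It follows that

$$E[(q-c)f(\theta)]=E[q-c]\,f(\infty)$$

for every bounded measurable $f$. Thus, in valuing what an agent supplies, we may treat it as having its prior mean quality and never leaving. That is the welfare formula. The same reflection gives the distribution of $\theta$ in closed form.

The complete proof consists of Lemmas 1 and 2 and one displayed equation in Section V. Apart from Bayes' rule, it uses the strong Markov property and the reflection principle, and it evaluates no integrals. We also derive Theorems 1, 3, 4 and 5 of ZS, under the same numbers. We do not treat their results on changes in one agent's precision, stars, rings, new links, entry or re-entry.

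## II. Literature Review

### A. Relation to the Reputational Networks Literature

The model, the five theorems and the hitting time mapping are due to ZS. They also observe that an ostracized agent has conditional expected quality $c$, and they connect the resulting absence of gains from myopic learning to van der Schaar and Zhang (2014). The two economic forces in our proof of Theorem 4 are theirs as well: highly reputed agents seldom leave, and discounting favors a large flow for a short time over a proportionally smaller flow for longer. They apply these forces to one kind of link at a time, whereas we compare all networks through a single inequality.

Zhang and van der Schaar (2018) develop the model for financial crises. Our comparisons refer to the 2016 text, and we know of no shorter proof than the one given there.

### B. Relation to the Sequential Analysis Literature

Our tools are classical. Viewing a normal posterior mean as a time-changed Brownian motion goes back to the work of Chernoff (1961) on sequential testing. The finite horizon form that we use appears in Zhitlukhin and Muravlev (2013) and in Section 3 of Muravlev and Zhitlukhin (2020). We prove it again below. Drawing one signal path per agent in advance and reading the paths at adaptive speeds is a standard device for bandit problems, as in Mandelbaum (1987). Our contribution is to use these tools to shorten the network arguments.

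We take two facts from Section 2.2 of Mörters and Peres (2010).

- *Strong Markov property.* After a finite stopping time, the increments of a Brownian motion in $\mathbb R^d$ form a Brownian motion independent of the past.
- *Reflection principle.* Reflecting a driftless real Brownian motion about a level, from its first visit to that level onward, preserves its law.

## III. Model

### A. Overview

The agents $V=\{1,\dots,N\}$ start in an undirected network $\Omega$, in which $K_i$ is the set of neighbors of $i$. Their unknown qualities $q_i\sim\mathcal N(\mu_i,\sigma_i^2)$ are independent, with $\sigma_i>0$. Each end of a link pays a flow cost $c$, and $\mu_i>c$ for all $i$. We write

$$x_i=q_i-c,\qquad a_i=\mu_i-c>0 .$$

While $i$ and $j$ are linked, $i$ supplies $j$ with the benefit stream $db_{ij}=q_i\,dt+\tau_i^{-1/2}dZ_{ij}$. Here $\tau_i>0$ is the signal precision of $i$, and the standard Brownian motions $Z_{ij}$ are independent of each other and of the qualities.

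Every neighbor of $i$ sees all of its streams. The posterior mean $\mu_i^t$ of $q_i$ is its *reputation*. Agents are myopic, so $i$ loses all its links for good at the *ostracism time*

$$T_i=\inf\{t:\mu_i^t=c\}\in(0,\infty].$$

Following ZS, we let an agent with no remaining neighbors emit one stream, which carries no payoff, until its own ostracism.

Let $\rho>0$ be the discount rate, and put $D(t)=(1-e^{-\rho t})/\rho$, with $D(\infty)=1/\rho$. A link between $i$ and $j$ lasts until $T_i\wedge T_j$. Individual and social *ex ante* welfare are therefore

$$W_i=\sum_{j\in K_i}E\big[x_j\,D(T_i\wedge T_j)\big],\qquad W=\sum_i W_i. \tag{1}$$

By Fubini's theorem, this is the welfare defined by ZS.

### B. Reputation and Learning Speed

Before $T_i$, agent $i$ emits $r_i(t)=\max\{1,\#\{j\in K_i:T_j>t\}\}$ streams. Let $A_i(t)=\int_0^{t\wedge T_i} r_i(u)\,du$ be their total duration up to time $t$, and let $Y_i(t)$ be their total output minus $cA_i(t)$. The likelihood of the history is proportional to $\prod_i\exp(\tau_ix_iY_i-\tau_ix_i^2A_i/2)$, so Bayes' rule gives the usual normal update

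$$\mu_i^t-c=\frac{a_i\sigma_i^{-2}+\tau_iY_i(t)}{\sigma_i^{-2}+\tau_iA_i(t)}. \tag{2}$$

## IV. Network Dynamics and Stability

### A. Network Dynamics

Suppose first that each agent is observed forever through a single stream $X_i(s)=x_is+\tau_i^{-1/2}Z_i(s)$. The $Z_i$ are standard Brownian motions, independent of each other and of the qualities. The agent's net reputation and its *base hitting time* are

$$m_i(s)=\frac{a_i\sigma_i^{-2}+\tau_iX_i(s)}{\sigma_i^{-2}+\tau_is},\qquad \theta_i=\inf\{s:m_i(s)=0\}\in(0,\infty].$$

The pairs $(x_i,\theta_i)$ are independent across agents and do not involve $\Omega$.

The network enters through the *hitting time mapping* $M$. Given $\theta\in(0,\infty]^N$, start a clock at zero for each agent. Run each clock at a speed equal to the agent's number of remaining neighbors, or at speed one if there are none. Remove agent $i$ when its clock reads $\theta_i$, and let $M_i(\theta)$ be the time of removal. Speeds lie between $1$ and $N$, so $M_i(\theta)$ is positive, and it is infinite exactly when $\theta_i$ is.

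**Lemma 1.** *The network process can be constructed from the pairs $(x_i,X_i)$ so that $T=M(\theta)$.*

*Proof.* Condition on the qualities. By (2), the dynamics depend on the streams only through the $Y_i$. We claim that taking $Y_i(t)=X_i(A_i(t))$ gives these processes the correct joint law.

Until the first ostracism the $r_i$ are constant. The sum of $r_i$ independent net streams and the process $t\mapsto X_i(r_it)$ are both Brownian motions with drift $r_ix_i$ and variance rate $r_i/\tau_i$, independently across agents. The first ostracism is a stopping time of this $N$-dimensional motion. If it is finite, the strong Markov property shows that the unread increments of the $X_i$ are independent of the past and have their original joint law. The same is true of the future increments of the benefit streams. We can therefore repeat the argument with the remaining agents and their new speeds. There are at most $N$ stages, and the claim follows.

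Now (2) reads $\mu_i^t-c=m_i(A_i(t))$. Hence $i$ is ostracized exactly when its clock $A_i$ reaches $\theta_i$. ∎

We use this construction from now on.

### B. Stable Networks

The next lemma concerns one agent, so we drop the subscript. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Lemma 2.** *For every bounded measurable function $f$ on $(0,\infty]$,*

$$E[x f(\theta)]=a f(\infty). \tag{3}$$

*Moreover, for $0<s<\infty$ and $v(s)=\sigma^2-(\sigma^{-2}+\tau s)^{-1}$,*

$$P(\theta\le s)=2\Phi\Big(-\frac{a}{\sqrt{v(s)}}\Big),\qquad p:=P(\theta=\infty)=2\Phi\Big(\frac a\sigma\Big)-1\in(0,1). \tag{4}$$

*Proof.* The process $m(s)=E[x\mid X(u),\,u\le s]$ is a continuous Gaussian martingale starting at $a$. Its increments are uncorrelated and hence independent. Its variance is the prior variance less the posterior variance, which is $v(s)$. As $s\to\infty$, the function $v$ increases to $\sigma^2$, and $m(s)\to x$ almost surely because $X(s)/s\to x$. Therefore

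$$\beta(v(s))=m(s),\qquad \beta(\sigma^2)=x$$

defines a standard Brownian motion $\beta$ on $[0,\sigma^2]$ starting at $a$.

Change the sign of $\beta$ after its first zero, if it has one. This preserves its law, leaves $\theta$ unchanged, and turns $x$ into $-x$ when $\theta<\infty$. The integrable variable $x\,(f(\theta)-f(\infty))$ vanishes when $\theta=\infty$, so it has the same law as its negative. Its mean is thus zero, which is (3).

The same reflection shows that $m(s)$ is equally likely to be positive or negative on $\{\theta\le s\}$. Off that event it is positive. Hence $P(\theta\le s)=2P(m(s)<0)$, which is the first formula in (4). The second follows by letting $s\to\infty$. ∎

The *stable network* is the set of links that are never cut.

**Theorem 1.** *The possible stable networks and their probabilities are the same for all positive signal precisions.*

*Proof.* By Lemma 1, a link $\{i,j\}$ of $\Omega$ is never cut exactly when $\theta_i=\theta_j=\infty$. The events $\{\theta_i=\infty\}$ are independent, and by (4) their probabilities $p_i$ do not involve the precisions. ∎

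## V. Welfare Computation

Write $\theta^j$ for the vector $\theta$ with its $j$th entry replaced by $\infty$.

**Theorem 2.** *In the model of Section III, for every initial network $\Omega$,*

$$W=E\Bigg[\sum_i\frac{1-e^{-\rho M_i(\theta)}}{\rho}\sum_{j\in K_i:\ \theta_j=\infty}\frac{\mu_j-c}{p_j}\Bigg], \tag{5}$$

*where the $\theta_i$ are independent with the laws (4). The welfare of agent $i$ is*

$$W_i=\sum_{j\in K_i}a_j\,E\big[D(M_i(\theta^j))\big]. \tag{6}$$

*Proof.* Let $j\in K_i$. Condition on the times $\theta_k$ with $k\ne j$, which are independent of $(x_j,\theta_j)$. Then $D(T_i\wedge T_j)=D(M_i(\theta)\wedge M_j(\theta))$ is a bounded function of $\theta_j$. Apply (3) and use $M_j(\theta^j)=\infty$ to obtain

$$E\big[x_jD(T_i\wedge T_j)\big]=a_j\,E\big[D(M_i(\theta^j))\big]=\frac{a_j}{p_j}\,E\big[D(M_i(\theta))\,\mathbf 1\{\theta_j=\infty\}\big].$$

The second equality holds by independence. Summing as in (1) gives (6) and (5). ∎

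Equation (5) is the formula of ZS, who write $P(S_j)$ for $p_j$. They describe the law of $\theta_j$ by two integrals, and the appendix checks that these agree with (4). The proof also covers agents of known quality. If $\sigma_j=0$, then $\theta_j=\infty$ and $p_j=1$, and (3) is trivial.

## VI. Impact of Information and Learning

Without learning no link is cut, and agent $i$ receives $W_i^*=\sum_{j\in K_i}a_j/\rho$. Let $W^*=\sum_iW_i^*$.

**Theorem 3.** *For all positive signal precisions, $W_i<W_i^*$ for every agent $i$ with at least one initial link.*

*Proof.* In (6) we have $D(M_i(\theta^j))\le1/\rho$. The inequality is strict when $\theta_i<\infty$, an event of probability $1-p_i>0$. ∎

The requirement of a link is implicit in ZS, since an agent without one has $W_i=W_i^*=0$. Formula (6) shows where the loss comes from. The option to drop a neighbor adds nothing to that neighbor's prior value, while the risk of being dropped shortens the time over which the value is collected.

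## VII. Optimal Networks

Divide the agents into a nonempty group $H$ with initial reputation $\mu_H$ and a group $L$ with initial reputation $\mu_L>c$. Variances and precisions may differ from agent to agent. The *core-periphery network* $\Omega^*$ consists of all pairs with at least one member in $H$.

**Theorem 4.** *Fix all parameters other than $\mu_H$. For all sufficiently large $\mu_H$, the network $\Omega^*$ is the unique maximizer of $W$.*

*Proof.* Let $n=|H|$ and $h_i=|K_i\cap H|$. Let $\theta^\circ$ be $\theta$ with every entry in $H$ replaced by $\infty$. Its law does not depend on $\mu_H$, and (4) gives $P(\theta\ne\theta^\circ)\to0$ as $\mu_H\to\infty$. Since $0\le D\le 1/\rho$, formula (6) yields

$$\frac{W(\Omega)}{\mu_H-c}\longrightarrow F(\Omega):=\sum_iE\big[h_i\,D(M_i(\theta^\circ))\big].$$

There are finitely many networks, so it suffices to show that $\Omega^*$ uniquely maximizes $F$.

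For $i\in H$ the summand is $h_i/\rho$, which is maximal exactly when $h_i=n-1$. For $i\in L$ with $h_i\ge1$, the clock of $i$ runs at speed at least $h_i$, so

$$h_i\,D(M_i(\theta^\circ))\le h_i\,D(\theta_i/h_i)=\int_0^{\theta_i}e^{-\rho s/h_i}\,ds\le\int_0^{\theta_i}e^{-\rho s/n}\,ds. \tag{7}$$

If $h_i<n$, the left side is strictly below the right side, and this is also true when $h_i=0$. If $h_i=n$ and $i$ has a neighbor in $L$, its clock initially runs faster than $n$. The first inequality is then strict on $\{\theta_i<\infty\}$, which has positive probability. If $K_i=H$, equality holds throughout.

Thus $\Omega^*$ maximizes every summand of $F$ at once, and any other network falls short in at least one of them. ∎

Taking $L$ empty shows that the complete network is optimal when all agents share a sufficiently high initial reputation.

## VIII. Extensions

Suppose each agent is paid a flow subsidy $\delta>0$ per link, so that ostracism occurs at reputation $c-\delta$. The subsidy is a transfer. Welfare $W(\delta)$ is therefore still given by (1), with $x_j=q_j-c$ and the new ostracism times.

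**Theorem 5.** *If $\Omega$ has at least one link, then $W(\delta)>W^*$ for all sufficiently large $\delta$, and $W(\delta)\to W^*$ as $\delta\to\infty$.*

*Proof.* See appendix. ∎

With a large subsidy, a link is cut only when one of its agents has proved so poor that removing the link raises the pair's joint surplus. Such events become rare as the subsidy grows.

## IX. Conclusion

The welfare formula rests on two facts. The network only sets the speeds at which independent signal paths are read. Along any one path, reflection cancels the agent's net quality on the event of ostracism.

The proof of Theorem 2 uses the clocks only to express ostracism times as functions of base hitting times. It would apply equally if each agent's information speed were any other positive function of the current network. The reflection itself relies on the normal prior and Brownian noise.

## Appendix

### Proof of Theorem 5

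Apply Lemmas 1 and 2 with cost $c-\delta$, so that now $p_k=2\Phi((a_k+\delta)/\sigma_k)-1$. Fix a link $\{i,j\}$ and let $R=e^{-\rho(T_i\wedge T_j)}$. Note that $E[R]>0$ because $p_i<1$. The link contributes

$$\Delta=-E[(x_i+x_j)R]=2\delta E[R]-\sum_{k\in\{i,j\}}E[(x_k+\delta)R]$$

to $\rho\,(W(\delta)-W^*)$. By (3) and independence, as in the proof of Theorem 2,

$$E[(x_k+\delta)R]=\frac{a_k+\delta}{p_k}\,E\big[R\,\mathbf 1\{\theta_k=\infty\}\big].$$

When $R>0$, at most one of $\theta_i$ and $\theta_j$ is infinite. The sum subtracted in $\Delta$ therefore lies between $0$ and $E[R]\max_k(a_k+\delta)/p_k$. Since $p_k\to1$, this maximum is below $2\delta$ for large $\delta$. For such $\delta$,

$$0<\Delta\le2\delta E[R]\le2\delta\big[(1-p_i)+(1-p_j)\big].$$

The right side tends to zero by the decay of normal tails. Summing over the finitely many links proves both claims. ∎

### Agreement with the Original Formulas

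This check only translates (4) into the form used by ZS. None of the proofs above depends on it. With $y=q-c$, their survival probability is

$$\int_0^\infty\big(1-e^{-2ay/\sigma^2}\big)\,\phi\Big(\frac{y-a}{\sigma}\Big)\frac{dy}{\sigma}.$$

Since $e^{-2ay/\sigma^2}\phi((y-a)/\sigma)=\phi((y+a)/\sigma)$, it equals $\Phi(a/\sigma)-\Phi(-a/\sigma)=p$. They make this simplification in proving their Corollary 1.

Their hitting time density is

$$\frac{a}{\sigma^2\sqrt\tau\,s^{3/2}}\int_{-\infty}^\infty\phi\Big(y\sqrt{\tau s}+\frac{a}{\sigma^2\sqrt{\tau s}}\Big)\,\phi\Big(\frac{y-a}{\sigma}\Big)\frac{dy}{\sigma}.$$

The terms linear in $y$ in the two exponents cancel. Using $1/v(s)=\sigma^{-2}+(\sigma^4\tau s)^{-1}$, the product of the two densities is $\phi\big(y\sqrt{\tau s+\sigma^{-2}}\big)\,\phi\big(a/\sqrt{v(s)}\big)$. The expression thus equals

$$\frac{a\,\phi\big(a/\sqrt{v(s)}\big)}{\sigma^2\sqrt{\tau}\,s^{3/2}\sqrt{1+\sigma^2\tau s}}=\frac{d}{ds}\,2\Phi\Big(-\frac a{\sqrt{v(s)}}\Big),$$

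in agreement with (4).
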